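# Low-degree conjecture implies the exact recovery rate below the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Assuming the low-degree conjecture, we determine how well efficient algorithms can estimate communities in the symmetric stochastic block model below the Kesten–Stigum threshold. With $n$ vertices, $k$ communities and signal-to-noise ratio $\lambda<1$, the optimal correlation is
$$\sqrt{\frac{k-1}{(1-\lambda)\,n}},$$
up to a factor arbitrarily close to $1$. Counting short paths attains it.

Ding, Hua, Slot and Steurer ruled out correlation $n^{-1/2+\Omega(1)}$ when $k$ and the average degree are $n^{o(1)}$. Our result gives the leading constant, and allows average degree $o(n)$ and $k\le n^{1/4-\Omega(1)}$. For constant $k$ it needs only the standard conjecture that detection with vanishing error is hard.

The proof is an unconditional reduction that runs the cavity recursion backwards. It turns any algorithm that beats path counting by a constant factor into one that detects the communities and, for constant $k$, weakly recovers them.

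## 1 Introduction

Communities in the stochastic block model can be recovered efficiently above the Kesten–Stigum (KS) threshold [Mas14, MNS18, AS18]. Below it, recovery is predicted to be computationally hard [DKMZ11]. This paper asks exactly how much an efficient algorithm can still learn there.

**The symmetric model.**

**Definition 1.1.** In $\mathrm{SSBM}(n,p,\varepsilon,k)$, the vertices receive independent uniform labels $x_u\in[k]$. Put $K_{uv}=k\mathbf 1\{x_u=x_v\}-1$. Given the labels, each pair $u\ne v$ is independently an edge with probability $p(1+\frac{\varepsilon}{k}K_{uv})$.

The average degree is $d=pn$, and the KS threshold is $\lambda=1$, where $\lambda=\varepsilon^2d/k^2$. The parameters may depend on $n$. We always assume
$$k\ge2,\qquad 1\le d=o(n),\qquad 0<\varepsilon=O(1),\qquad \lambda\in(0,1)\text{ is constant}. \tag{1.1}$$
These imply $k^2=o(n)$. The model of [DHSS25] has $\varepsilon\le 1$.

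**Definition 1.2** (Recovery rate [DHSS25]). An algorithm achieves *rate* $\delta$ if, with probability $\Omega(1)$, its output is a matrix $M\neq0$ with $\langle M,K\rangle\ge\delta\|M\|_F\|K\|_F$. *Weak recovery* means rate $\Omega(1)$.

**Low-degree evidence for testing.** For constant $k$ and $\lambda<1$, low-degree polynomials cannot strongly separate the model from $\mathbb G(n,p)$ [HS17, BBKMW21]. The standard low-degree conjecture [Hop18, KWB19] then predicts the following, for each fixed $\nu\in(0,1)$.

**Conjecture 1.3.** For constant $k$ and $\lambda<1$, no test running in time $\exp(n^\nu)$ distinguishes $\mathrm{SSBM}(n,p,\varepsilon,k)$ from $\mathbb G(n,p)$ with error probability $o(1)$.

General forms of the low-degree conjecture have counterexamples [BHJK25, Mao26]. We use only its instances for the block model.

**From testing to recovery.** Ding, Hua, Slot and Steurer [DHSS25] exclude rate $n^{-1/2+\Omega(1)}$ for constant $k$ and $d\le n^{o(1)}$. They assume a stronger conjecture, which also forbids tests with constant power and vanishing false-positive probability. Under a further extension (Conjecture 3.1) they allow $k\le n^{o(1)}$.

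**Question 1.4.** What is the optimal efficient rate below the KS threshold? Does Conjecture 1.3 already determine it? Does the answer persist for polynomially many communities?

## 2 Main result

### 2.1 Exact recovery rate in the stochastic block model

Let $P=\mathrm{SSBM}(n,p,\varepsilon,k)$ and
$$\delta_\star=\sqrt{\frac{k-1}{(1-\lambda)n}}.$$
We invoke the conjectures for a nearby model that is still below the threshold. Fix any $\zeta\in(0,1)$ with $(1+\zeta)^3\lambda<1$, and put
$$n'=\lceil(1+\zeta)n\rceil,\qquad P'=\mathrm{SSBM}(n',p,(1+\zeta)\varepsilon,k),\qquad Q'=\mathbb G(n',p).$$
Throughout, $\gamma\in(0,1)$ is an arbitrary constant.

**Theorem 2.1** (Constant number of blocks). Let $k=O(1)$ and $\nu\in(0,1)$. If Conjecture 1.3 holds for $(P',Q')$, then no algorithm running in time $\exp(n^\nu)$ achieves rate $(1+\gamma)\delta_\star$ on $P$.

**Theorem 2.2** (Polynomially many blocks). Let $\nu\in[1/2,1)$ and $k\le n^{(1-\nu)/2-\Omega(1)}$. If Conjecture 3.1 holds for $(P',Q')$, then no algorithm running in time $\exp(n^\nu)$ achieves rate $(1+\gamma)\delta_\star$ on $P$.

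Taking $\nu=0.99$ gives the running time considered in [DHSS25]. Taking $\nu=1/2$ allows $k\le n^{1/4-\Omega(1)}$. Both bounds are tight.

**Theorem 2.3** (Matching algorithm). A polynomial-time algorithm achieves rate $(1-\gamma)\delta_\star$ on $P$ with probability $1-o(1)$.

**Related work.** Li [Li26] rules out weak recovery for $k\ll n^{1/8}$, assuming the low-degree heuristic for an auxiliary testing problem. Sohn and Wein [SW25] and Chin, Mossel, Sohn and Wein [CMSW25] prove unconditional bounds for low-degree polynomial estimators. The latter obtain correlation $O(\sqrt{k/n})$ for $k\le n^{1/2-\Omega(1)}$. Our bounds are conditional, but they cover all algorithms and identify the constant.

For testing, exact efficient error rates were obtained in the spiked Wigner model [MW23] and for planted clique [NR25]. Without computational limits, detection and weak recovery have the same threshold in sparse block models [MSS24].

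### 2.2 Boosting an estimator that beats path counting

Write $\mathrm{av}_u$ for the average over vertices, and $\|a\|^2=\mathrm{av}_u\,a_u^2$ for vectors $a$. Let $y^c_u=k\mathbf 1\{x_u=c\}-1$. A vector $a\neq0$ is *$\rho$-aligned* if
$$|\mathrm{av}_u\,a_uy_u^c|\ge\sqrt\rho\,\|a\|\quad\text{for some }c\in[k].$$
For constant $\rho$, this means correlation $\Omega(k^{-1/2})$ with one community.

**Theorem 2.4** (Unconditional boosting). Suppose an algorithm $\mathcal A$ achieves rate $(1+\gamma)\delta_\star$ on $P$ in time $T$.

1. For some constant $\rho>0$, there is an algorithm for $\mathrm{SSBM}(n,p,(1+\zeta/3)\varepsilon,k)$ that runs in time $Te^{O(\log^3n)}$ and outputs a $\rho$-aligned vector with probability $e^{-O(\log^3n)}$.
2. If $k\le n^{1/4-\Omega(1)}$, there is an algorithm running in time $Te^{O(k\log^3n)}$ with the following guarantees. On $P'$, with probability $1-o(1)$, it accepts and outputs a matrix of rate $\Omega(k^{-3/2})$. On $Q'$, it accepts with probability $e^{-\Omega(n/k^2)}$.

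For constant $k$, part 2 gives weak recovery. So Theorem 2.1 also holds if one assumes only that weak recovery on $P'$ is hard.

Part 1 is meaningful for all $k\le n^{1/2-\Omega(1)}$. Indeed, the indicator of polylogarithmically many correctly guessed members of a community has correlation only $\tilde O(\sqrt{k/n})$.

[DHSS25] ask whether an initialization of rate $n^{-0.49}$ can be boosted to weak recovery in polynomial time. For constant $k$, Theorem 2.4 boosts an initialization *algorithm* in quasi-polynomial time, at slightly higher signal. An arbitrary initialization *matrix* cannot be boosted, assuming Conjecture 1.3 (Remark A.6).

## 3 Preliminaries

### 3.1 Low-degree framework

Let $R_{P,Q}(f)=\mathbb E_Pf/\sqrt{\mathbb E_Qf^2}$. As in [DHSS25], tests may be randomized.

**Conjecture 3.1** (Extended low-degree conjecture; [DHSS25], after [MW23]). Let $P$ be a block model on $n$ vertices and $Q=\mathbb G(n,p)$. Every $[0,1]$-valued $f$ computable in time $\exp(n^\nu)$ with $\mathbb E_Pf=\Omega(1)$ satisfies
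$$R_{P,Q}(f)=O\Big(\max_{\deg g\le n^\nu}R_{P,Q}(g)\Big).$$

We need a bound on the right side for growing $k$.

**Lemma 3.2.** If $d=o(n)$, $\limsup\lambda<1$, $D\ge1$ and $D\log n=o(n/k^2)$, then $\max_{\deg g\le D}R_{P,Q}(g)^2\le(n+1)^{k^2}$ for large $n$.

In Theorem 2.2 the logarithm of this bound is much smaller than the degree. This is the regime in which [Li26, Proposition 1.6] derives such hardness statements from the standard heuristic.

**Notation.** Put $\kappa=k-1$ and $\theta=\varepsilon/k=\sqrt{\lambda/d}$. Write $P[s]=\mathrm{SSBM}(n,p,s\varepsilon,k)$. We use
$$K_{uv}=y_u^{x_v}=\frac1k\sum_cy^c_uy^c_v,\qquad K_{uv}^2=\kappa+(\kappa-1)K_{uv}.$$
In particular $K\succeq0$. Hence $\|K\|_F^2\ge\kappa n^2$ always, and $\|K\|_F^2=(1+o(1))\kappa n^2$ with high probability by Markov's inequality.

Constants may depend on $\lambda,\zeta,\gamma$, the bound on $\varepsilon$, and the success probability of $\mathcal A$. They never depend on $k$, $d$ or $n$. We always take $n$ large.

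### 3.2 Organization

Section 4 outlines the reduction. Appendix A proves Theorems 2.1, 2.2 and 2.4. Appendix B proves Theorem 2.3, Appendix C contains two probabilistic tools, and Appendix D proves Lemma 3.2.

## 4 Techniques

**Gaining in expectation.** The algorithm $\mathcal A$ may succeed rarely and mislead us otherwise. We adapt the cross-validation idea of [DHSS25]. A weak second graph estimates the gain of $\mathcal A$ over path counting, and we weight the output by this estimate. The result beats path counting in mean squared error.

**Running the cavity recursion backwards.** Reveal about $m$ members of one community, and consider predicting whether a vertex $v$ belongs to it. Let $V$ be the reduction in mean squared error that a predictor achieves.

The cavity method [DKMZ11] builds a prediction for $v$ from predictions for the other vertices, and multiplies $V$ by $\lambda$. We go the other way. Resampling the edges at $v$ shows how a given predictor responds to each possible edge $uv$, and this response predicts the membership of $u$. Unless an aligned vector appears along the way, we obtain roughly
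$$V\le\frac{\kappa^2m}{n}+\lambda V_{\rm new}.$$
A value above the fixed point $\kappa^2m/((1-\lambda)n)$ therefore grows geometrically. Values are bounded, so an aligned vector must appear within $O(\log n)$ steps.

Each step reveals only $O(1)$ further vertices on average, whatever $k$ and $d$ are. So all revealed vertices can be guessed. Revealing labels to control correlations is inspired by pinning lemmas [Mon08, CKPZ18].

**Amplifying the success probability.** Guessing succeeds with small probability. We repeat it on noisy induced subgraphs, and reverse hypercontractivity shows that some repetition succeeds for almost every input.

> **Algorithm 4.1** (Reduction for Theorem 2.4).
> 1. Clone the input into a working graph and a validation graph.
> 2. Repeatedly add edge noise to the working graph and subsample its vertices.
> 3. On each copy, guess the revealed vertices and run $O(\log n)$ backward steps starting from $\mathcal A$. This gives a candidate vector.
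> 4. Accept if some candidate has a large quadratic form in the centered validation graph.

## 5 Conclusion and future directions

Under the stated conjectures, counting short paths is asymptotically optimal below the KS threshold. Three questions remain open.

- For $n^{1/4}\le k\ll n^{1/2}$ we obtain only part 1 of Theorem 2.4. Can an aligned vector be boosted to weak recovery there?
- Can the overhead of the reduction be made polynomial?
- Does the result hold for unbounded $\varepsilon$, and so for bounded degree with growing $k$?

## A Computational lower bound for recovery

By Lemma C.1, a sample of $P[1+\zeta/3]$ can be turned into two graphs $G_1\sim P$ and $G_2\sim P[s_2]$. They share their labels and are independent given the labels. Here $s_2\in(0,\zeta/3)$ is a constant. We call this the *two-layer model*, and put
$$\theta_1=\theta,\qquad\theta_2=s_2\theta,\qquad\beta_i=\theta_i\sqrt{\tfrac p{1-p}},\qquad \mu=\lambda(1+s_2^2)<1.$$
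Let $\bar\mu=n(\beta_1^2+\beta_2^2)=\mu+o(1)$.

A *site* $e$ is a vertex pair together with a layer. Write $\theta_e,\beta_e,K_e$ for the corresponding quantities, $Y_e$ for the edge indicator, and $\chi_e=(Y_e-p)/\sqrt{p(1-p)}$. Then
$$\mathbb E[\chi_e\mid x]=\beta_eK_e,\qquad \operatorname{Var}(\chi_e\mid x)=(1+o(1))(1+\theta_eK_e)=O(1). \tag{A.1}$$

The symbol $\mathbf E$ denotes an expectation that also averages over all free vertex indices. The *value* of a matrix estimator $F$ is
$$U(F)=\mathbf E[2F_{uv}K_{uv}-F_{uv}^2].$$

**Lemma A.1.** Let $\mathcal A$ be as in Theorem 2.4. For some constant $\gamma'>0$, there is a two-layer estimator $F$, using one call to $\mathcal A$ and polynomial additional time, with
$$U(F)\ge(1+\gamma')\frac{\kappa^2}{(1-\mu)n}.$$

**Lemma A.2.** Given such an $F$, there are a constant $\rho>0$ and a two-layer algorithm that outputs a $\rho$-aligned vector with probability $e^{-O(\log^3n)}$. It uses $e^{O(\log^3n)}$ time and calls to $F$.

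**Lemma A.3.** Let $k\le n^{1/4-\Omega(1)}$, let $\log n\le\ell=o(n/k^3)$, and let $\rho>0$ be constant. Suppose $\mathcal B$ outputs a $\rho$-aligned vector on $P[1+\zeta/3]$ with probability at least $e^{-\ell}$. Then the guarantees in part 2 of Theorem 2.4 can be met with $e^{O(k\ell)}$ time and calls to $\mathcal B$.

*Proof of Theorem 2.4.* Lemmas C.1, A.1 and A.2 give part 1. Lemma A.3 with $\ell=O(\log^3n)$ then gives part 2. ∎

*Proof of Theorems 2.1 and 2.2.* Suppose $\mathcal A$ achieves rate $(1+\gamma)\delta_\star$ in time $\exp(n^\nu)$. In both theorems $k\log^3n=o(n^\nu)$, so the test $f$ from part 2 of Theorem 2.4 runs in time at most $\exp(n'^{\,\nu})$. For constant $k$, this contradicts Conjecture 1.3.

In Theorem 2.2, the test has $R_{P',Q'}(f)^2\ge e^{\Omega(n/k^2)}$. Conjecture 3.1 and Lemma 3.2 give $R_{P',Q'}(f)^2\le e^{O(k^2\log n)}$. These bounds conflict because $k^4\log n=o(n)$. ∎

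### A.1 Proof of Lemma A.1

Let $\pi>0$ be a constant lower bound on the success probability of $\mathcal A$. Run $\mathcal A$ on $G_1$, normalize its output in Frobenius norm and symmetrize it. This gives $B$ with $\|B\|_F\le1$ such that, with probability at least $\pi$,
$$\langle B,K\rangle\ge(1+\gamma)\kappa\sqrt{n/(1-\lambda)}.$$

Let $\Lambda^1$ and $\Lambda^{12}$ be the path estimators of Appendix B, with a constant length cutoff $L$. Put $Z=\langle B,K-\Lambda^1\rangle$. By Lemma B.1, $\|\Lambda^1\|_F\le(1+o(1))\kappa\sqrt{n/(1-\lambda)}$ with high probability. So $Z\ge\gamma\kappa\sqrt n/2$ with probability at least $\pi/2$, and
$$\mathbb EZ^2\ge\pi\gamma^2\kappa^2n/8.$$

The matrix $K-\Lambda^1$ has zero diagonal. Using the second layer, define
$$\hat Z=\sum_{u\ne v}B_{uv}\big(\chi^{(2)}_{uv}/\beta_2-\Lambda^1_{uv}\big).$$
Given $(x,G_1,B)$, it has mean $Z$ and variance $O(n)$ by (A.1). Hence $\mathbb E\hat Z^2\le C_0\mathbb EZ^2$ for a constant $C_0$ independent of $L$.

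Let $\tau=1/(2C_0)$, $F=\Lambda^{12}+\tau\hat ZB$ and $\Delta=\Lambda^{12}-\Lambda^1$. Then
$$\begin{aligned}n^2\big(U(F)-U(\Lambda^{12})\big)&\ge2\tau\,\mathbb E\big[\hat Z(Z-\langle B,\Delta\rangle)\big]-\tau^2\mathbb E\hat Z^2\\&\ge2\tau\mathbb EZ^2-2\tau^2\mathbb E\hat Z^2-\mathbb E\langle B,\Delta\rangle^2\\&\ge\tau\mathbb EZ^2-O(\kappa^2\sqrt n),\end{aligned}$$
where the last step uses Lemma B.1. The same lemma gives
$$U(\Lambda^{12})=(1+o(1))\frac{\kappa^2}n\sum_{j=0}^L\mu^j.$$
It remains to choose $L$ with $\mu^{L+1}/(1-\mu)\le\tau\pi\gamma^2/16$. ∎

### A.2 Proof of Lemma A.2

Clip the entries of $F$ to $[-k,k]$, and then average over its internal randomness. Neither step decreases $U(F)$. We first work with exact expectations and approximate them at the end.

We use constants $\alpha,N,m_0,\rho$, chosen in this order. The constants $\alpha,\rho$ are small and $N,m_0$ are large.

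**Predictors.** A *hint* $(c,m)$ reveals counts $S_u\sim\mathrm{Poisson}(m(1+y_u^c)/n)$ for all vertices $u$. Given the labels, these counts are independent of each other and of everything else. A vertex with a positive count is *pinned*.

A *predictor* consists of a list of hints, a target community $c$, and a function $f$ from the data (both graphs and all counts) to $[-k,k]^n$. Its *mass* is the sum of the parameters $m$ of its hints. Its value is
$$V(f)=\mathbf E[2f_uy^c_u-f_u^2]\le\kappa.$$
Every predictor built below is clipped to $[-k,k]$. This only increases its value.

A vector-valued function $a$ of the data is *tame* if, with probability at least $1-n^{-20}$,
$$|\mathrm{av}_u\,a_uy_u^c|\le\sqrt\rho\,\|a\|+n^{-20}\quad\text{for all }c\in[k]. \tag{A.2}$$
We use this only for vectors with entries bounded by $n^3$. The exceptional event and the additive term then change each expectation below by $o(1/n)$. We write $\lessapprox$ for an inequality that holds up to an additive $o(\kappa^2/n)$.

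**Lemma A.4** (Averaging). Let $A$ be a matrix function of the data with tame rows. Let $m$ be a constant with $m\rho\le\alpha$. For each $c$, add a hint $(c,m)$ with counts $S$, and define a predictor with target $c$ by
$$f^c_u=\frac1{1+\alpha}\sum_v\Big(S_v-\frac mn\Big)A_{uv}.$$
Then $\frac m{1+\alpha}U(A)\lessapprox\max_cV(f^c)$.

*Proof.* Condition on the labels and the old data. Then $(1+\alpha)f_u^c$ has mean $m\,\mathrm{av}_vA_{uv}y_v^c$ and variance $m\,\mathrm{av}_vA_{uv}^2(1+y^c_v)$. Bound the squared mean by tameness. Now average over $c$, using $\frac1k\sum_cy_u^cy_v^c=K_{uv}$ and $\sum_cy_v^c=0$. This gives
$$\frac{2m}{1+\alpha}\mathbf E[A_{uv}K_{uv}]-\frac{m+m^2\rho}{(1+\alpha)^2}\mathbf EA_{uv}^2\lessapprox\frac1k\sum_cV(f^c).$$
The left side is at least $\frac m{1+\alpha}U(A)$. ∎

**Lemma A.5** (Backward cavity step). Every predictor $f$ of mass $m$ has $k+2$ explicit *children*, which are predictors of mass at most $m+N$. It also has $3n$ explicit vector functions called *probes*. Let $V^+$ be the maximum of $0$ and the values of the children. If $m=O(\log n)$ and all probes are tame, then
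$$V(f)\le\frac{\kappa^2(m+1)}n+\Big(\frac\mu{1-6\alpha}+\alpha\Big)V^+.$$

*Proof.* Let $c$ be the target and $y=y^c$. Set $f_v=0$ whenever $v$ is pinned. A vertex is pinned with probability at most $m/n$, so this lowers the value by at most $\kappa^2m/n$. Below, $f_v$ is the modified function and $V(f)$ is the original value.

*Step 1: expansion at one vertex.* Fix $v$ and order the sites at $v$ as $t=1,\dots,2(n-1)$. Let $u_t$ be the other endpoint of site $t$. Let $f_v^{(t)}$ be the expectation of $f_v$ when all sites after $t$ are replaced by independent $\mathrm{Bernoulli}(p)$ bits. Then
$$f_v^{(t)}=f_v^{(t-1)}+\chi_tg_t,$$
where $g_t$ does not depend on site $t$ or on later sites, and $|g_t|\le2k\sqrt p$. Hence
$$f_v=f_v^{(0)}+W_v+H_v,\qquad W_v=\sum_t(\chi_t-\beta_tK_t)g_t,\qquad H_v=\sum_t\beta_tK_tg_t.$$
Given the labels, the counts and the sites away from $v$, the terms of $W_v$ are martingale differences.

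Using the coefficients $g_t$ at $v$, define
$$A_{uv}=n\sum_{t:\,u_t=u}\beta_tg_t,\qquad r_v=\|A_{\cdot v}\|,\qquad\Phi=\mathbf E\sum_tg_t^2.$$
Then $H_v=\mathrm{av}_uA_{uv}K_{uv}$, and Cauchy–Schwarz gives $\mathbf Er_v^2\le\bar\mu\Phi\le\Phi$.

The columns of $A$ are the first $n$ probes. Since $K_{\cdot v}=y^{x_v}$, their tameness gives $\mathbf EH_v^2\lessapprox\rho\Phi$.

*Step 2: the quadratic term.* By (A.1),
$$\mathbf EW_v^2\ge(1-\alpha)\,\mathbf E\sum_t(1+\theta_tK_t)g_t^2.$$
If $\theta\le\alpha$, put $A'=0$ and use $K_t\ge-1$. Otherwise put $A'_{uv}=n\sum_{t:u_t=u}\theta_tg_t^2$. In this second case $k\le\varepsilon/\alpha$, and the bound on $|g_t|$ gives $\mathbf E(A'_{uv})^2\le4k^2\Phi$. In both cases,
$$\mathbf EW_v^2\ge(1-\alpha)^2\Phi+(1-\alpha)\mathbf E[A'_{uv}K_{uv}].$$
We have $f_v^2\ge(1-\alpha)(f_v^{(0)}+W_v)^2-H_v^2/\alpha$, and $f^{(0)}_v$ is orthogonal to $W_v$. For $\rho\le\alpha^2$, it follows that
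$$\tfrac12\mathbf E(f_v^{(0)})^2+(1-4\alpha)\Phi+(1-\alpha)^2\mathbf E[A'_{uv}K_{uv}]\lessapprox\mathbf Ef_v^2. \tag{A.3}$$

*Step 3: the linear term.* First, $\mathbf E[W_vy_v]=0$.

Second, $f_v^{(0)}$ vanishes when $v$ is pinned, and is independent of $y_v$ given that $v$ is not pinned. Since $\mathbb Ey_v=0$, we have $\mathbb E[y_v\mid v\text{ not pinned}]=O(\kappa m/n)$. Therefore
$$2\mathbf E[f_v^{(0)}y_v]-\tfrac12\mathbf E(f_v^{(0)})^2\le O(\kappa^2m^2/n^2)\lessapprox0.$$

Third, $1+y_v$ vanishes unless $x_v=c$. So $y_vK_{uv}=y_u(1+y_v)-K_{uv}$, which we apply to $H_vy_v$.

Put $A''=-2A-(1-\alpha)^2A'$. Combining these facts with (A.3) yields
$$V(f)\lessapprox\frac{\kappa^2m}n+2\mathbf E[A_{uv}y_u(1+y_v)]+\mathbf E[A''_{uv}K_{uv}]-(1-4\alpha)\Phi. \tag{A.4}$$

*Step 4: the children.* We have $\mathbf E(A''_{uv})^2\le C_1\Phi$ for a constant $C_1=C_1(\alpha)\geq 1$. Let $\sigma=2\alpha/C_1$. The rows of $\sigma A''$ are the next $n$ probes. The first $k$ children are given by Lemma A.4, applied to $\sigma A''$ with a new hint of mass $N$. Thus
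$$\mathbf E[A''_{uv}K_{uv}]\le\frac{U(\sigma A'')}{2\sigma}+\alpha\Phi\lessapprox\frac{V^+}{\sigma N}+\alpha\Phi. \tag{A.5}$$

The next child is $\psi_v=\min(r_v,r_v^2)$, with target $c$. Both $\psi_v$ and $\psi_v^2$ are at most $r_v^2$, so
$$\Psi:=\mathbf E[\psi_v(1+y_v)]\le\mathbf E\psi_v+\tfrac12\big(V^++\mathbf E\psi_v^2\big)\le2\Phi+V^+. \tag{A.6}$$

Finally, let $\bar A_{uv}=A_{uv}/\max(1,r_v)$. The rows of $\bar A$ are the last $n$ probes. Tameness of the columns of $A$ and the bound $(r_v-1)_+\le\psi_v$ give
$$\mathbf E[(A-\bar A)_{uv}\,y_u(1+y_v)]\lessapprox\sqrt\rho\,\Psi. \tag{A.7}$$
Put $b=(1-6\alpha)/\bar\mu$. The last child has target $c$, adds a hint $(c,N)$ with counts $S$, and outputs
$$f'_u=\frac bN\sum_vS_v\bar A_{uv}.$$
Given the labels and the old data, $f'_u$ has mean $b\,\mathrm{av}_v\bar A_{uv}(1+y_v)$ and variance $\frac{b^2}N\mathrm{av}_v\bar A_{uv}^2(1+y_v)$. Tameness bounds the absolute value of the mean by $b(1+\sqrt\rho)\|\bar A_{u\cdot}\|$. Also $\mathrm{av}_u\bar A_{uv}^2\le\psi_v$. Since $V(f')\le V^+$, we obtain
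$$2\mathbf E[\bar A_{uv}y_u(1+y_v)]\lessapprox\frac{V^+}b+(1-6\alpha)(1+\sqrt\rho)^2\Phi+\frac bN\Psi. \tag{A.8}$$

Substitute (A.5)–(A.8) into (A.4). The coefficient of $\Phi$ is
$$(1-6\alpha)(1+\sqrt\rho)^2+2(b/N+2\sqrt\rho)+\alpha-(1-4\alpha).$$
The coefficient of $V^+$ is
$$1/b+b/N+2\sqrt\rho+1/(\sigma N).$$
For large $N$ and small $\rho$, the first is negative and the second is at most $\mu/(1-6\alpha)+\alpha$. ∎

**Some probe is not tame.** Choose $\alpha$ so small that
$$\mu_\alpha:=\frac1{1-\alpha}\Big(\frac\mu{1-6\alpha}+\alpha\Big)<1\qquad\text{and}\qquad\frac{1+\alpha}{1-\mu_\alpha}<\frac{1+\gamma'}{(1+\alpha)(1-\mu)}. \tag{A.9}$$
Take $N$ as in Lemma A.5 and $m_0=(N/\alpha+1)/\alpha$. Then take $\rho\le\alpha/m_0$ small enough for Lemma A.5.

Let $f_{\rm root}$ be the best of the $k$ predictors that Lemma A.4 builds from $F$ with mass $m_0$. Repeatedly taking children gives a tree. Let $J=\lceil\alpha^{-1}\log n\rceil$.

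Suppose that the rows of $F$ and all probes at depth at most $J$ are tame. By Lemma A.4,
$$V(f_{\rm root})\ge\Big(\frac{1+\gamma'}{(1+\alpha)(1-\mu)}-o(1)\Big)\frac{\kappa^2m_0}n\ge\frac{\kappa^2}n. \tag{A.10}$$
Choose a node $f$, at depth $j$, that maximizes $(1-\alpha)^jV(f)$ over the whole tree. All values are at most $\kappa$, so such a node exists and $j\le J$. By maximality, $V^+\le V(f)/(1-\alpha)$. Lemma A.5 then gives
$$(1-\mu_\alpha)V(f)\le\kappa^2(m_0+jN+1)/n.$$
Since $j(1-\alpha)^j\le1/\alpha$,
$$V(f_{\rm root})\le(1-\alpha)^jV(f)\le\frac{\kappa^2(m_0+N/\alpha+1)}{(1-\mu_\alpha)n}=\frac{1+\alpha}{1-\mu_\alpha}\cdot\frac{\kappa^2m_0}n.$$
This contradicts (A.9) and (A.10). So some vector $a$, either a row of $F$ or a probe at depth at most $J$, violates (A.2) with probability greater than $n^{-20}$.

**The algorithm.** Including the choice of root, there are $k^{O(\log n)}$ possible descriptions of $a$. Pick one uniformly.

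The total mass is $O(\log n)$. Except with probability $n^{-\omega(1)}$, every community has at most $2n/k$ vertices and the counts sum to at most $\log^2n$. Guess the counts by choosing a random list of at most $\log^2n$ pairs (hint, vertex). With probability $e^{-O(\log^3n)}$, both guesses are correct and (A.2) fails.

It remains to evaluate $a$. Each child or probe is computed from its parent in two stages. We take polynomially many expectations over efficiently samplable changes to the graphs, and then apply a map that is $n^{O(1)}$-Lipschitz in the supremum norm.

Thus sampling error $n^{-C\log n}$ at each level, for a large constant $C$, gives final entrywise error at most $n^{-30}$. By Hoeffding's inequality, $n^{O(\log n)}$ samples per expectation achieve this with failure probability $e^{-n}$ each. The same applies to the average over the randomness of $F$. Over $O(\log n)$ levels, the total cost is $e^{O(\log^3n)}$.

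When (A.2) fails, its margin $n^{-20}$ ensures that the computed vector is nonzero and $\rho$-aligned. ∎

### A.3 Proof of Lemma A.3

**Rounding.** Normalize the output of $\mathcal B$ to $\|a\|=1$, and clip its entries at $\pm2k/\sqrt\rho$. This changes $\mathrm{av}_ua_uy_u^c$ by at most $\sqrt\rho/2$. The resulting *candidate* $z$ satisfies $\sum_uz_u^2\le n$ and $|z_u|=O(k)$. With probability at least $e^{-\ell}$ it is *good*, meaning that $|\sum_uz_uy_u^c|\ge\sqrt\rho\,n/2$ for some $c$.

**Subsampling vertices.** Call a labeling of $n$ or $n'$ vertices *balanced* if every community size is within $4\sqrt{\ell n/k}$ of its mean. By the Chernoff bound, this fails with probability at most $2ke^{-8\ell/3}\le e^{-\ell}/2$. So there is a balanced size vector $(n^*_c)$ conditional on which the candidate is good with probability at least $e^{-\ell}/2$.

Define $\mathcal B'$ on graphs with $n'$ vertices as follows. Keep each vertex independently with probability $q=n/n'$. If exactly $n$ vertices remain, order them at random, compute a candidate on the induced graph, and pad it with zeros. Otherwise output $0$.

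Fix a balanced labeling with sizes $(n'_c)$. The standard entropy bound for binomial probabilities gives
$$\Pr[\mathrm{Bin}(n'_c,q)=n^*_c]\ge\frac1{n'+1}\exp\Big(-\frac{(n_c^*-qn_c')^2}{n_c'\,q(1-q)}\Big)=e^{-O(\ell)}.$$
So for every balanced labeling, at bias $(1+\zeta/3)\varepsilon$, the algorithm $\mathcal B'$ returns a good candidate with probability at least $e^{-\ell'}$. Here $\log n\le\ell'=O(k\ell)$.

**Adding edge noise.** Use Lemma C.1 to clone the input into a working graph $G$ of bias $(1+2\zeta/3)\varepsilon$ and a validation graph $Y$ of bias $s_3\varepsilon$, where $s_3>0$ is constant. Resample each pair of $G$ from $\mathrm{Bernoulli}(p)$ with a suitable constant probability. This gives a graph $\tilde G$ of bias $(1+\zeta/3)\varepsilon$.

Condition on a balanced labeling. Each coordinate of $\tilde G$ has bounded density with respect to $\mathrm{Bernoulli}(p)$. So Lemma C.2 applies to $(G,\tilde G)$ with a constant $\xi>0$.

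Apply it to the probability $\varphi(\tilde G)$ that $\mathcal B'$ returns a good candidate on $\tilde G$. With probability at least $1-e^{-\ell'}$ over $G$, one run of the noise followed by $\mathcal B'$ succeeds with probability at least $e^{-2\ell'/\xi}$. Hence $\lceil ne^{2\ell'/\xi}\rceil=e^{O(k\ell)}$ independent runs produce a good candidate with probability $1-o(1)$.

**Validation.** Put $\Gamma=\rho n^2/(20k)$ and
$$h(z)=\sum_{u\ne v}z_uz_vK_{uv},\qquad\hat h(z)=\sum_{u\ne v}z_uz_v\frac{Y_{uv}-p}{ps_3\theta}.$$
If some candidate has $\hat h(z)\ge3\Gamma$, accept and output $zz^\top$.

Given $K$ and the candidates, $\hat h(z)$ is a sum of independent terms bounded by $O(k^2/(p\theta))$. It has mean $h(z)$ and variance $O(n^3)$. Since $d\theta/k=\lambda/\varepsilon=\Omega(1)$, Bernstein's inequality gives
$$\Pr\big[|\hat h(z)-h(z)|>\Gamma\big]\le2\exp\Big(-\Omega\Big(\min\Big\{\frac{\Gamma^2}{n^3},\frac{\Gamma p\theta}{k^2}\Big\}\Big)\Big)=e^{-\Omega(n/k^2)}.$$
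As $k\ell=o(n/k^2)$, a bound of the same form holds for all candidates simultaneously.

Under $P'$, a good candidate has
$$h(z)\ge\frac1k\sum_c\Big(\sum_uz_uy_u^c\Big)^2-\kappa n\ge4\Gamma.$$
So the algorithm accepts with probability $1-o(1)$. Its output then has $h(z)\ge2\Gamma$, and hence rate at least $2\Gamma/(n\|K\|_F)=\Omega(k^{-3/2})$.

The law $Q'$ is obtained from $P'$ by making the entries $K_{uv}$, $u<v$, independent while keeping their marginals. Cloning acts on each pair separately, so the Bernstein bound still holds given this $K$. A symmetric matrix with independent centered entries bounded by $k$ has operator norm $O(k\sqrt n)$ with probability $1-e^{-n}$ [Ver18, Corollary 4.4.8]. On this event, every candidate has $h(z)=O(kn^{3/2})=o(\Gamma)$. So the acceptance probability is $e^{-\Omega(n/k^2)}$. ∎

**Remark A.6.** Let $k$ be constant. Suppose a polynomial-time procedure achieves weak recovery on $P$ whenever it is also given a matrix of rate $n^{-0.49}$. With high probability, the restriction of $K$ to the first $\lceil2n^{0.51}\rceil$ vertices is such a matrix. It can be guessed with probability $e^{-O(n^{0.51})}$. By Cauchy–Schwarz, a matrix of rate $\delta$ has a $\delta^2$-aligned column. Lemma A.3 then gives detection in time $e^{O(n^{0.51})}$, contradicting Conjecture 1.3 for $\nu>0.51$.

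## B Recovery by counting short paths

We use the self-avoiding path statistics of [Mas14, MNS18, HS17], truncated at a constant length $L$. A *path* is a sequence of distinct vertices with a layer chosen for each step. Its weight is $\prod_e\beta_e\chi_e$, taken over its sites. A path of length $0$ has weight $1$.

Let $\Lambda^{12}_{uv}$ be $\kappa$ times the total weight of the paths from $u$ to $v$ of length at most $L$. Define $\Lambda^1$ in the same way, using only layer 1.

**Lemma B.1.** Let $(\Lambda,\eta)$ be either $(\Lambda^1,\lambda)$ or $(\Lambda^{12},\mu)$. Both $\langle\Lambda,K\rangle$ and $\|\Lambda\|_F^2$ have mean $(1+o(1))\kappa^2n\sum_{j=0}^L\eta^j$ and variance $O(\kappa^4n)$.

Moreover, let $B$ depend only on $G_1$ and independent randomness, with $\|B\|_F\le1$. Then $\mathbb E\langle B,\Lambda^{12}-\Lambda^1\rangle^2=O(\kappa^2\sqrt n)$.

*Proof of Theorem 2.3.* By Lemma B.1 and Chebyshev's inequality, $\Lambda^1$ has rate $(1+o(1))\big(\frac\kappa n\sum_{j\le L}\lambda^j\big)^{1/2}$ with high probability. It is computable in time $n^{O(L)}$. Take $L$ large. ∎

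*Proof of Lemma B.1.* **A counting bound.** Consider a bounded number of paths whose sites form a connected multigraph with $v$ vertices and $v-1+r$ distinct sites. Multiply their weights together with $i$ entries of $K$ indexed by these vertices.

We have $|\beta_e\chi_e|\le1$. So by (A.1), every positive integer power of $\beta_e\chi_e$ has conditional mean $O((1+|K_e|)/n)$ given $x$. The variables $1+|K_e|$ are at most $k$, have mean at most $3$, and are independent along a spanning tree. Summed over the at most $n^v$ placements of the pattern, the absolute expectations therefore total
$$O\big(n\,(k/n)^r\,k^i\big). \tag{B.1}$$

**Means.** For a path from $u$ to $v$ with weight $w$,
$$\mathbb E[wK_{uv}]=\kappa\prod_e\beta_e^2,\qquad\mathbb Ew^2=\prod_e\beta_e^2.$$
The first identity follows by averaging out the interior labels, using $\mathbb E_{x_z}K_{uz}K_{zv}=K_{uv}$. The second holds because the edge indicators along a path are independent $\mathrm{Bernoulli}(p)$ variables.

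Summing over paths gives the main terms. Two distinct paths with the same endpoints have $r\ge1$. By (B.1), such pairs contribute only $O(\kappa^2k)$ to $\mathbb E\|\Lambda\|_F^2$.

**Variances.** The sums $\|\Lambda\|_F^2/\kappa^2$ and $\langle\Lambda,K\rangle/\kappa$ consist of connected terms with $i=0$ and $i=1$, respectively. Terms on disjoint vertex sets are independent.

For intersecting pairs of terms, the expectations of the products total $O(nk^{2i})$ by (B.1). The products of the expectations obey the same bound, since only an $O(1/n)$ fraction of pairs of placements intersect. Both variances are therefore $O(\kappa^4n)$.

**The last claim.** Let $\Delta=\Lambda^{12}-\Lambda^1$. Define $\Delta'$ in the same way, with a conditionally independent copy of $G_2$ as a third layer. No path appears in both sums.

By the arguments above, $\langle\Delta,\Delta'\rangle$ has mean $O(\kappa^2k)$ and variance $O(\kappa^4n)$. With $\Sigma=\mathbb E[\Delta\otimes\Delta\mid x,G_1]$, we conclude that
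$$\mathbb E\langle B,\Delta\rangle^2\le\mathbb E\|\Sigma\|_F\le\big(\mathbb E\langle\Delta,\Delta'\rangle^2\big)^{1/2}=O(\kappa^2\sqrt n).\qquad∎$$

## C Probability tools

### C.1 Cloning a graph

The next lemma is a version of the graph cloning of [BBH19].

**Lemma C.1.** Let $1\le s<s'\le1+\zeta$ be constants. There are a constant $s''\in(0,s'-s)$ and an efficient randomized map, acting separately on each pair, with the following property. For both values $K_e\in\{-1,\kappa\}$, it turns a bit of mean $p(1+s'\theta K_e)$ into two independent bits of means $p(1+s\theta K_e)$ and $p(1+s''\theta K_e)$.

*Proof.* Let $p_+>p_-$ be the two input means, and let $\pi_+,\pi_-$ be the desired laws on $\{0,1\}^2$. On inputs $1$ and $0$, respectively, sample from
$$\frac{(1-p_-)\pi_+-(1-p_+)\pi_-}{p_+-p_-}\qquad\text{and}\qquad\frac{p_+\pi_--p_-\pi_+}{p_+-p_-}.$$
These have total mass $1$ and produce the desired laws. They are nonnegative provided
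$$\frac{1-p_+}{1-p_-}\le\frac{\pi_+}{\pi_-}\le\frac{p_+}{p_-}.$$
This amounts to $h(s\theta)+h(s''\theta)\le h(s'\theta)$ for the two functions
$$h(t)=\log\frac{1+\kappa t}{1-t}\qquad\text{and}\qquad h(t)=\log\frac{1-p(1-t)}{1-p(1+\kappa t)}.$$
Both vanish at $0$. On $[0,s'\theta]$ their derivatives are $\Theta(k)$ and $\Theta(kp)$, because $\varepsilon=O(1)$ and $s'\theta\le(1+\zeta)\sqrt\lambda<1$. So a small constant $s''$ suffices. ∎

### C.2 Reverse hypercontractivity

Inequalities of the following kind are due to [MOS13]. We include a short proof of the form we need.

**Lemma C.2.** Let $(X_e,X_e')$ be finitely many independent pairs on finite sets. Suppose $\Pr[X'_e=z\mid X_e]\ge\omega\Pr[X_e'=z]$ for all $e$ and $z$, where $\omega\in(0,1)$. Put $\xi=\omega/(2-\omega)$ and $T\varphi=\mathbb E[\varphi(X')\mid X]$. Then every $[0,1]$-valued $\varphi$ and every $t>0$ satisfy
$$\Pr[T\varphi\le t]\le t^\xi/\,\mathbb E\varphi.$$

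*Proof.* By continuity, assume $\varphi>0$. Write $\mathsf Hg=1/\mathbb E[1/g]$ for the harmonic mean. We show that $\mathsf H(T\varphi)^\xi\ge\mathbb E\varphi^\xi$ for every positive $\varphi$. Markov's inequality then gives the lemma.

Consider one coordinate, and scale so that $\mathbb E\varphi=1$. Then $T\varphi=\omega+(1-\omega)T'\varphi$, where the Markov kernel $T'$ carries the law of $X$ to that of $X'$. For all $t>0$,
$$(\omega+(1-\omega)t)^{-\xi}\le2-t^\xi+\xi\omega(t-1). \tag{C.1}$$
To see this, note that equality holds at $t=1$. The derivative of the right side minus the left side is $\xi$ times
$$(1-\omega)(\omega+(1-\omega)t)^{-1-\xi}+\omega-t^{\xi-1}.$$
We have $(1-\omega)(1+\xi)=1-\xi$. For $t\ge1$, this expression is nonnegative by $\omega+(1-\omega)t\le t$ and the AM–GM inequality. For $t\le1$, it is nonpositive because $\omega+(1-\omega)t\ge t^{1-\omega}$.

Jensen's inequality and (C.1) now give $\mathbb E(T\varphi)^{-\xi}\le2-\mathbb E\varphi^\xi\le1/\mathbb E\varphi^\xi$.

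For several coordinates, use induction and the concavity of the harmonic mean:
$$\mathsf H_{X_2}\mathsf H_{X_1}(T_1T_2\varphi)^\xi\ge\mathsf H_{X_2}\mathbb E_{X_1'}(T_2\varphi)^\xi\ge\mathbb E_{X_1'}\mathsf H_{X_2}(T_2\varphi)^\xi\ge\mathbb E\varphi^\xi.\qquad∎$$

## D Low-degree bound for polynomially many blocks

*Proof of Lemma 3.2.* Let $\beta^2=\theta^2p/(1-p)$, and let $K'$ come from an independent labeling $x'$. The standard overlap bound [KWB19, BBKMW21] reads
$$\max_{\deg g\le D}R_{P,Q}(g)^2=\sum_{|S|\le D}\beta^{2|S|}\Big(\mathbb E\prod_{e\in S}K_e\Big)^2\le\mathbb E\sum_{j\le D}\frac1{j!}\Big(\frac{\beta^2}2\langle K,K'\rangle\Big)^j,$$
where $S$ ranges over sets of vertex pairs. The inequality holds because the right side expands into nonnegative multiples of squared moments of $K$, including every term on the left.

Write the number of vertices with $(x_u,x_u')=(c,c')$ as $N_{cc'}=\frac n{k^2}(1+t_{cc'})$. Let $\Pi$ be the projection in $\mathbb R^k$ orthogonal to the all-ones vector. Then
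$$\langle K,K'\rangle=k^2\|\Pi N\Pi\|_F^2\le nX,\qquad X:=\frac n{k^2}\sum_{c,c'}t_{cc'}^2.$$
By the method of types and the inequality $(1+t)\log(1+t)-t\ge\frac{t^2}{2(1+|t|)}$, a given table $N$ has probability at most
$$\exp\Big(-\frac n{k^2}\sum_{c,c'}\frac{t_{cc'}^2}{2(1+|t_{cc'}|)}\Big).$$

Fix a constant $a>0$ with $n\beta^2(1+a)\le1$. If every $|t_{cc'}|$ is at most $a$, the table contributes at most
$$\exp\Big(\frac{n\beta^2X}2-\frac X{2(1+a)}\Big)\le1.$$
Otherwise the table has probability $e^{-\Omega(n/k^2)}$, while the truncated series is at most $n^{O(D)}$. Its contribution is again at most $1$. There are at most $(n+1)^{k^2}$ tables, which proves the lemma. ∎
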